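\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent{\it Step #1.}}

\begin{document}

\begin{center}
{\Large\bf Loss of damping in an Euler-Bernoulli beam under\\[0.4ex]
short interruptions of the bending moment feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A uniform clamped-hinged beam is exponentially stabilized by bending moment feedback with any gain $k>0$. We let a stationary two-state Markov chain, with relaxation rate $\nu\ge1$, switch this feedback on for a fraction $p$ of the time. We prove that the mean square decay rate is comparable, with constants depending only on $k$, to $pk/(1+k(1-p)\sqrt{\nu/2})$. For fixed $p\in(0,1)$ and $\nu\to\infty$, it is asymptotic to an explicit multiple of $\nu^{-1/2}$ that is independent of $k$. We also construct, for each $k$, a deterministic switching signal with arbitrarily small total off time under which no nonzero solution tends to zero in energy.
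\end{abstract}

{\small\noindent{\bf Key words.} Euler-Bernoulli beam equation, intermittent damping, Markov switching, decay rate.}

\section{Introduction}

We study a beam whose boundary feedback may be interrupted:
\begin{equation}\label{beam}
\left\{\begin{array}{l}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\quad 0<x<1,\ t\ge0,\\[1mm]
w(0,t)=w_x(0,t)=w(1,t)=0,\\[1mm]
w_{xx}(1,t)=u(t)=-k\sigma(t)w_{xt}(1,t).
\end{array}\right.
\end{equation}
Here $k>0$ is the gain and $\sigma$ is a switching signal, that is, a right-continuous function $[0,\infty)\to\{0,1\}$ with finitely many jumps in each bounded interval. The case $\sigma\equiv1$, which is exponentially stable, is the subject of Zhou \cite{Zhou}. While $\sigma=0$, the energy is conserved.

\medskip
{\it Problem.} Suppose that the feedback is on for most of the time and that its interruptions are very short. Does it still stabilize \eqref{beam}, and at what rate?
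\medskip

For a bounded damping operator, Gronwall's inequality shows that interruptions of finite total length cannot destroy exponential stability. Finer sufficient conditions for stability under intermittent damping are given in \cite{HMV,HST}. The counterexamples of \cite{MV,HST} concern strings, where a travelling wave can meet the damper only while it is off. Sufficient conditions for mean square stability of first order hyperbolic systems with Markov jumps appear in \cite{ZP,APK}.

The closest work that we know concerns the heat equation. Lawley and Keener \cite{LK}, following \cite{LMR}, switch randomly between Dirichlet and Neumann conditions. Under fast switching the Dirichlet condition prevails, and a Robin condition for the mean solution emerges if the Dirichlet fraction of time vanishes at a suitable rate. Recent averaging results for diffusions with switching boundary conditions include \cite{Col,AC}. Rapid alternation of two conservative boundary conditions for the Schr\"odinger equation is studied in \cite{AFMP}.

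We treat the following random signal. Let $0<p<1$, $q=1-p$ and $\nu\ge1$. At $T_0=0$ and at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\nu$, the value of $\sigma$ is drawn anew, independently, and equals $1$ with probability $p$. Thus $\sigma$ is the stationary Markov chain that switches off at rate $q\nu$ and on at rate $p\nu$. Averaging the feedback law suggests the effective gain $pk$. We prove that the decay is instead governed by
\begin{equation}\label{kappa}
\kappa=\frac{pk}{1+kq\sqrt{\nu/2}}.
\end{equation}
Theorem \ref{T1} compares \eqref{beam} with the beam of constant gain $\kappa$ on the whole half-line $t\ge0$, uniformly over initial states of unit energy. Theorem \ref{T2} determines the mean square decay rate up to constants depending on $k$, and asymptotically as $q\sqrt\nu\to\infty$. Theorem \ref{T3} gives a deterministic signal, off for an arbitrarily small total time, under which no nonzero solution tends to zero in energy.

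Our boundary condition for the mean solution is an analogue of the one in \cite{LK}. The mean does not control the energy, however, since each switch sends energy into high modes and the beam has no smoothing. The main work is a bound on these fluctuations that is uniform in $\nu$.

The state space is the complex Hilbert space
\[
\cH=V\times L^2(0,1),\qquad V=\{\phi\in H^2(0,1):\phi(0)=\phi'(0)=\phi(1)=0\},
\]
with $\|(\phi,\psi)\|^2=\int_0^1(|\phi''|^2+|\psi|^2)dx$. On $D(L)=(H^4(0,1)\cap V)\times V$ put
\[
L(\phi,\psi)=(\psi,-\phi''''),\qquad U(\phi,\psi)=\phi''(1),\qquad Y(\phi,\psi)=\psi'(1).
\]
Integration by parts gives
\begin{equation}\label{green}
\langle Lz,f\rangle+\langle z,Lf\rangle=Uz\,\overline{Yf}+Yz\,\overline{Uf},\qquad z,f\in D(L).
\end{equation}
For $\gamma\ge0$, let $A_\gamma$ be the restriction of $L$ to $\ker(U+\gamma Y)$, and let $R_\gamma(s)=(s-A_\gamma)^{-1}$. The operator $A_0$ is skew-adjoint with compact resolvent. By \eqref{green} and \eqref{solve} below, every $A_\gamma$ generates a contraction semigroup. The solution $z=(w,w_t)$ of \eqref{beam} with $z(0)=z_0\in\cH$ is the continuous function that follows $e^{tA_k}$ while $\sigma=1$ and $e^{tA_0}$ while $\sigma=0$. On each interval where $\sigma$ is constant, \eqref{green} defines the moment $u=Uz$ as an $L^2$ function by density, and
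\begin{equation}\label{energy}
\|z(t)\|^2+\frac2k\int_0^t|u(t')|^2dt'=\|z_0\|^2 .
\end{equation}

\section{Statement and proof of the main results}

Below, $c$ and $C$ are positive constants depending at most on $k$, and $a\asymp b$ means $cb\le a\le Cb$. A hat denotes the Laplace transform, and $N(s)=(1+|s|)^{1/2}$. The other results will be deduced from the following estimate.

\begin{theorem}\label{T1}
For every $k>0$ there is $C$ such that, for all $p\in(0,1)$, $\nu\ge1$ and $z_0\in\cH$, the solution of \eqref{beam} with the random signal satisfies
\begin{equation}\label{main}
\E\int_0^\infty\|z(t)-e^{tA_\kappa}z_0\|^2dt\le\frac Cp\|z_0\|^2 .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Steps 1--3 concern constant gains, Step 4 the mean solution, and Steps 5--8 the fluctuations.

\step{1} We compute the transfer function. The eigenvalues of $A_0$ are simple and equal to $i\omega_n$, $n\in\mathbb Z\setminus\{0\}$. Here $\omega_{\pm n}=\pm\tau_n^2$ for $n\ge1$, and $\tau_n\in(n\pi,n\pi+\pi/4)$ solves $\tan\tau=\tanh\tau$. In particular,
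\begin{equation}\label{gap}
|\omega_n-\omega_m|\asymp|n-m|(|n|+|m|).
\end{equation}
Choose an orthonormal basis of eigenvectors $e_n$ with $b_n:=Ye_n\ge0$.

For $s\notin\{i\omega_n\}$, let $\Phi(s)\in D(L)$ be the unique solution of $L\Phi=s\Phi$, $U\Phi=1$. Thus $\Phi(0)=((x^3-x^2)/4,0)$ and $\Phi(s)=\Phi(0)-sR_0(s)\Phi(0)$. Put
\[
H(s)=Y\Phi(s),\qquad g_s=YR_0(s).
\]
By \eqref{green} and the eigenvector expansion of $R_0(s)$,
\begin{equation}\label{series}
\Phi(s)=\sum_n\frac{b_ne_n}{s-i\omega_n},\qquad
g_sf=\sum_n\frac{b_n\langle f,e_n\rangle}{s-i\omega_n},\qquad \|g_s\|=\|\Phi(s)\|.
\end{equation}
The solutions of $(s-L)z=f$ are the vectors $z=R_0(s)f+u\Phi(s)$, $u\in\mathbb C$, and they have $Uz=u$, $Yz=g_sf+H(s)u$. Hence, for $\gamma>0$ and $\re s>0$,
\begin{equation}\label{solve}
R_\gamma(s)f=R_0(s)f+(UR_\gamma(s)f)\Phi(s),\qquad UR_\gamma(s)=-\frac{g_s}{1/\gamma+H(s)} .
\end{equation}
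The denominator is nonzero by the first of the identities
\begin{equation}\label{ident}
\re H(s)=(\re s)\|\Phi(s)\|^2,\qquad H(s)-H(\lambda)=(\lambda-s)\,g_\lambda\Phi(s).
\end{equation}
These follow from \eqref{green} and from $\Phi(s)-\Phi(\lambda)=(\lambda-s)R_0(\lambda)\Phi(s)$. Since $H(0)=0$ and $b_{-n}=b_n$, the second identity gives the first formula below, and solving the differential equation for $\Phi$ gives the other:
\begin{equation}\label{H}
H(s)=\sum_{n\ge1}\frac{2b_n^2s}{s^2+\omega_n^2},\qquad
H(i\tau^2)=\frac{i\tau(1-\cos\tau\cosh\tau)}{\cosh\tau\sin\tau-\cos\tau\sinh\tau}.
\end{equation}
Comparing residues, with $r_n=\sqrt{\cosh2\tau_n}>16$, we find for $n\ge1$
\[
b_n^2=\tau_n^2\,\frac{\cos\tau_n\cosh\tau_n-1}{\sin\tau_n\sinh\tau_n}
=\tau_n^2\,\frac{r_n-(-1)^n}{r_n+(-1)^n}.
\]
So $b_n\asymp|n|$, and $b_1^2<18<b_n^2$ for $n\ge2$. We set
\begin{equation}\label{Lambda}
\Lambda=\min_nb_n^2=\tau_1^2\,\frac{\sqrt{\cosh2\tau_1}+1}{\sqrt{\cosh2\tau_1}-1}\approx16.30 .
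\end{equation}

\step{2} We estimate $H$. First,
\begin{equation}\label{far}
|H(s)|\le C|s|^{1/2}\ \text{ if }\re s\ge|s|^{1/2},\qquad
H(\eta)=\sqrt{\eta/2}+O(1)\ \text{ for }\eta\ge0 .
\end{equation}
By symmetry and continuity it suffices to take $\im s\ge0$ and $|s|$ large. Write $s=i\tau^2$ with $-\pi/4\le\arg\tau\le0$. The condition on $s$ implies $|\im\tau|\ge1/2$, so $|\cos\tau|\ge\sinh\frac12$ and $|\im\tan\tau|\ge\tanh\frac12$. Then \eqref{H} gives
$H(s)=i\tau(1+O(e^{-\re\tau}))/(1-\tan\tau)$. For real $s\to\infty$, $\tan\tau+i$ is exponentially small in $|\tau|$. This proves \eqref{far}.

Next, for each fixed $B$ and with constants depending on $B$,
\begin{equation}\label{sector}
\re H(s)\asymp|H(s)|\asymp\sqrt\nu,\quad |H'(s)|\le C\nu^{-1/2}
\qquad(\re s\ge\nu/2,\ |s|\le B\nu).
\end{equation}
Indeed, even on the larger set $\re s\ge\nu/4$, $|s|\le(B+1)\nu$, the numbers $s+\omega_n^2/s$ have real part and modulus comparable to $\nu+\omega_n^2/\nu$. So the series in \eqref{H} has real part and modulus comparable to $H(\nu)\asymp\sqrt\nu$, and Cauchy's estimate bounds $H'$.

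Now let $s=\eta+i\xi$ with $0\le\eta\le2N(\xi)$, and let $\omega_m$ be a frequency nearest to $\xi$, so that $|m|\asymp N(\xi)$. We claim that
\begin{equation}\label{near}
\sum_{n\ne m}\frac{b_n^2}{|s-i\omega_n|^2}\le C,\qquad H(s)=\frac{b_m^2}{s-i\omega_m}+O(|m|).
\end{equation}
The first bound follows from \eqref{gap} and $|\xi-\omega_n|\ge|\omega_m-\omega_n|/2$. Put $H_m(s)=H(s)-b_m^2/(s-i\omega_m)$ and $s_0=2|\omega_m|^{1/2}+i\omega_m$. By \eqref{far}, $H_m(s_0)=O(|m|)$. By \eqref{ident} and the first bound,
\[
|H_m(s)-H_m(s_0)|\le|s-s_0|\sum_{n\ne m}\frac{b_n^2}{|s-i\omega_n||s_0-i\omega_n|}\le C|m|,
\]
which proves the claim. The regions in \eqref{far} and \eqref{near} cover the closed right half-plane, so
\begin{equation}\label{trace}
|H(s)|\le CN(s)(1+\|\Phi(s)\|),\qquad\re s\ge0 .
\end{equation}

On the imaginary axis write $H(i\xi)=ih(\xi)$, where $h$ is real. By \eqref{ident} and \eqref{near},
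\begin{equation}\label{hprime}
h'(\xi)=\|\Phi(i\xi)\|^2\le C\Big(1+\frac{h(\xi)^2}{N(\xi)^2}\Big).
\end{equation}
We call the components of $\R\setminus\{\omega_n\}$ {\it cells}. On each cell $J$, the function $h$ increases from $-\infty$ to $+\infty$, and $N(\xi)\asymp|J|$.

\step{3} We claim that, with an absolute constant $C_0$,
\begin{equation}\label{const}
\|e^{tA_\gamma}\|\le e^{\pi/2-\Psi_\gamma t},\qquad
\Psi_\gamma=\Big(\frac1{\Lambda\gamma}+C_0(1+\gamma)\Big)^{-1},\qquad\gamma>0 .
\end{equation}
Wei \cite[Theorem 1.3]{Wei} proved that if $A$ generates a contraction semigroup on a Hilbert space and $\|(i\xi-A)z\|\ge\Psi\|z\|$ for all $\xi\in\R$ and $z\in D(A)$, then $\|e^{tA}\|\le e^{\pi/2-\Psi t}$. By continuity, it suffices to check this hypothesis for $\xi\notin\{\omega_n\}$.

Let $(i\xi-A_\gamma)z=f$, $y=Yz$ and $u=Uz=-\gamma y$. By \eqref{green}, $\gamma|y|^2\le\|f\|\|z\|$. From $z=R_0(i\xi)f+u\Phi(i\xi)$, \eqref{series} and \eqref{near}, we obtain
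\[
\|z-\langle z,e_m\rangle e_m\|\le C(\|f\|+|u|),\qquad
|y-b_m\langle z,e_m\rangle|\le C(\|f\|+|m||u|).
\]
Therefore
\[
\|z\|\le(\Lambda^{-1/2}+C\gamma)|y|+C\|f\|
\le\frac12\|z\|+\frac{(\Lambda^{-1/2}+C\gamma)^2}{2\gamma}\|f\|+C\|f\|,
\]
and \eqref{const} follows.

\step{4} From now on $\sigma$ is the random signal and $\|z_0\|=1$. We claim that
\begin{equation}\label{meanest}
\int_0^\infty\|\E z(t)-e^{tA_\kappa}z_0\|^2dt\le C/p .
\end{equation}
Define the nonincreasing functions
\begin{equation}\label{Theta}
\Theta(t)=\sup_{\|z_0\|=1}\E\|z(t)\|^2,\qquad
\Theta_*(t)=\max_{j=0,1}\sup_{\|z_0\|=1}\E\big[\|z(t)\|^2\,\big|\,\sigma(0)=j\big].
\end{equation}
Then $\Theta\le\Theta_*\le1$, and $\Theta_*$ is submultiplicative by the Markov property. Choose $T$ with $\|e^{TA_k}\|<1$. Whatever $\sigma(0)$ is, $\sigma=1$ on $[1,T+1]$ with positive probability, so $\Theta_*(T+1)<1$. Hence $\E\|z(t)\|^2$ and $\E\int_t^\infty|u|^2$ decay exponentially, at a rate depending on $p$ and $\nu$. This justifies the use of Laplace transforms on the imaginary axis, and \eqref{energy} gives
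\begin{equation}\label{total}
\E\int_0^\infty|u|^2dt=k/2 .
\end{equation}
By \eqref{green} and density, $\frac d{dt}\langle z,e_n\rangle=i\omega_n\langle z,e_n\rangle+b_nu$. So, for $\re s\ge0$ and $s\notin\{i\omega_n\}$,
\begin{equation}\label{zhat}
\hat z(s)=R_0(s)z_0+\hat u(s)\Phi(s).
\end{equation}

Put $X(s)=\E\hat z(s)$, $a(s)=\E\hat u(s)=UX(s)$, $\lambda=s+\nu$, and
\[
\beta(\lambda)=\frac1k+H(\lambda),\qquad Z(s)=\frac{1/k+qH(s+\nu)}p,\qquad Z_0=\frac1\kappa=\frac{1/k+q\sqrt{\nu/2}}p.
\]
We use the classical renewal equation for the mean (see \cite{BF}). With $G(t)=e^{-\nu t}(pe^{tA_k}+qe^{tA_0})$, conditioning on the last $T_j$ before $t$ gives
\[
\E z(t)=G(t)z_0+\nu\int_0^tG(t-t')\,\E z(t')\,dt'.
\]
Thus $X=(pR_k(\lambda)+qR_0(\lambda))f$, where $f=z_0+\nu X$. By \eqref{solve}, $UX=-pg_\lambda f/\beta(\lambda)$ and $YX=g_\lambda f+H(\lambda)UX$. It follows that
\begin{equation}\label{mean}
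(s-L)X=z_0,\qquad YX=-Z(s)UX,\qquad a(s)=-\frac{g_sz_0}{Z(s)+H(s)} .
\end{equation}

For $s=i\xi$, \eqref{green} now gives $\re\langle X,z_0\rangle=(\re Z)|a|^2\ge0$. Twice the left side is the Fourier transform of the continuous integrable function equal to $\langle\E z(t),z_0\rangle$ at $t\ge0$ and to its conjugate at $-t$. By Fourier inversion,
\begin{equation}\label{meanenergy}
\int_\R\re Z(i\xi)\,|a(i\xi)|^2d\xi=\pi .
\end{equation}
Let $a_\kappa(s)=UR_\kappa(s)z_0=-g_sz_0/(Z_0+H(s))$. The energy identity for $A_\kappa$ gives $\int_\R|a_\kappa(i\xi)|^2d\xi=\pi\kappa\le\pi k$. We have
\[
X-R_\kappa z_0=(a-a_\kappa)\Phi,\qquad a-a_\kappa=\frac{Z_0-Z}{Z_0+H}\,a .
\]
Since $|h|\le|Z_0+ih|$, \eqref{hprime} yields, at $s=i\xi$,
\begin{equation}\label{diff}
\|X-R_\kappa z_0\|^2\le C\Big(|a|^2+|a_\kappa|^2+\frac{|Z-Z_0|^2}{N(\xi)^2}|a|^2\Big).
\end{equation}
Moreover,
\[
|H(\nu+i\xi)-\sqrt{\nu/2}|^2\le CN(\xi)^2(1+\re H(\nu+i\xi)).
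\]
This follows from \eqref{far} and \eqref{sector} if $|\xi|\le\nu$, and from \eqref{trace} and \eqref{ident} if $|\xi|\ge\nu$. Hence $|Z-Z_0|^2/N(\xi)^2\le Cp^{-1}\re Z$. Also $1\le k\re Z$. Now \eqref{meanenergy}, \eqref{diff} and Plancherel's theorem prove \eqref{meanest}.

\step{5} Let $P(\xi)=\E|\hat u(i\xi)-a(i\xi)|^2$. By \eqref{zhat} and \eqref{total},
\begin{equation}\label{fluct}
\E\int_0^\infty\|z(t)-\E z(t)\|^2dt=\frac1{2\pi}\int_\R h'P\,d\xi,\qquad\int_\R P\,d\xi\le\pi k .
\end{equation}
It remains to prove $\int h'P\le C/p$, although $h'$ has a double pole at every $\omega_n$. Let $\rho(t)=\nu(q\sigma(t)+p(1-\sigma(t)))$ be the jump intensity of $\sigma$, and for $\re\lambda>0$ put
\[
S(\lambda)=pq|g_\lambda z_0|^2+\E\int_0^\infty\rho(t)|g_\lambda z(t)|^2dt.
\]
We claim that
\begin{equation}\label{var}
P(\xi)=\frac{S(\nu+i\xi)}{p^2|Z(i\xi)+ih(\xi)|^2},\qquad\xi\notin\{\omega_n\}.
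\end{equation}

Fix $s=i\xi$ and $\lambda=s+\nu$. For $f\in\cH$, let $v_f(t)=Ue^{tA_k}f\in L^2(0,\infty)$, so that $\hat v_f(\lambda)=UR_k(\lambda)f$. Let $\ell_jf$ be the expectation of $\hat u(s)$ when $z(0)=f$ and $\sigma(0)=j$. By \eqref{mean}, $\ell:=p\ell_1+q\ell_0=-g_s/(Z(s)+H(s))$. Conditioning on $T_1$ gives
\begin{equation}\label{ell}
\ell_1=UR_k(\lambda)+\nu\ell R_k(\lambda),\qquad\ell_0=\nu\ell R_0(\lambda).
\end{equation}
By \eqref{ident}, $\nu g_s\Phi(\lambda)=H(s)-H(\lambda)$. Also $Z(s)+H(\lambda)=\beta(\lambda)/p$. Together with \eqref{solve}, these give
\[
\ell_1-\ell_0=(1+\nu\ell\Phi(\lambda))\,UR_k(\lambda)=-\frac{g_\lambda}{p(Z(s)+H(s))}.
\]
Consider the square integrable martingale
\[
M_t=\E[\hat u(s)\mid\sigma(t'),\ t'\le t]=\int_0^te^{-st'}u(t')dt'+e^{-st}\ell_{\sigma(t)}z(t).
\]
It is absolutely continuous between the jumps of $\sigma$, by \eqref{ell} and the formula $UR_k(\lambda)e^{tA_k}f=\int_t^\infty e^{-\lambda(t'-t)}v_f(t')dt'$. Its quadratic variation is therefore the sum of $|(\ell_1-\ell_0)z(t)|^2$ over the jump times $t$ of $\sigma$. This sum has expectation $\E\int_0^\infty\rho(t)|(\ell_1-\ell_0)z(t)|^2dt$. Adding the variance $pq|(\ell_1-\ell_0)z_0|^2$ of $M_0$ proves \eqref{var}.

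\step{6} We claim that, for each fixed $B$,
\begin{equation}\label{Sbound}
S(\nu+i\xi)\le C,\qquad\Big|\frac d{d\xi}S(\nu+i\xi)\Big|\le\frac C\nu\qquad(|\xi|\le B\nu).
\end{equation}
Introduce the bounded quadratic forms
\[
Q(f)=\int_0^\infty e^{-\nu t}|v_f(t)|^2dt,\qquad Q_1(f)=\int_0^\infty e^{-3\nu t/2}|v_f(t)|^2dt\le Q(f).
\]
Given $T_j$ and the history before it, the expectation of $\int_{T_j}^{T_{j+1}}|u|^2dt$ is $pQ(z(T_j))$. Summing over $j$ and using \eqref{total}, we get
\begin{equation}\label{Qid}
\frac k2=p\,\E\sum_{j\ge0}Q(z(T_j))=pQ(z_0)+p\nu\,\E\int_0^\infty Q(z(t))dt .
\end{equation}
By Fubini's theorem, $\nu\int_0^\infty e^{-\nu t}Q_1(e^{tA_k}f)dt\le2Q(f)$. The same conditioning therefore gives
\begin{equation}\label{Qon}
\nu\,\E\int_0^\infty\sigma(t)Q_1(z(t))dt\le2p\,\E\sum_{j\ge0}Q(z(T_j))=k .
\end{equation}
Since $g_\lambda f=-\beta(\lambda)\hat v_f(\lambda)$, the Cauchy-Schwarz inequality shows that
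\begin{equation}\label{point}
|g_\lambda f|^2\le\frac4\nu|\beta(\lambda)|^2Q_1(f),\qquad\re\lambda\ge7\nu/8 .
\end{equation}
As $\rho\le\nu(\sigma+p)$, the last three displays give $S(\lambda)\le6k|\beta(\lambda)|^2/\nu$ in this half-plane. By \eqref{sector}, $S(\lambda)\le C$ if in addition $|\lambda|\le(B+2)\nu$. Finally, $S(\lambda)$ is the squared norm of $(\sqrt{pq}\,g_\lambda z_0,\sqrt\rho\,g_\lambda z)$, which is an analytic function of $\lambda$ with values in $\mathbb C\oplus L^2(d\mathbb P\,dt)$. Cauchy's estimate on discs of radius $\nu/8$ completes the proof of \eqref{Sbound}.

\step{7} We claim that $\int_{|\xi|\le\nu}h'P\le C/p$. Consider the cells that meet $[-\nu,\nu]$. They lie in $[-B\nu,B\nu]$ for an absolute constant $B$. On them, $\re Z\asymp|Z|\asymp Z_0$ by \eqref{sector}, so $|Z+ih|\asymp Z_0+|h|$. Write $S$ for $S(\nu+i\xi)$. Taking $h$ as the variable of integration in \eqref{var}, we obtain for each such cell
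\begin{equation}\label{cell}
\int_Jh'P\,d\xi\le\frac{C\sup_JS}{p^2}\int_\R\frac{dh}{(Z_0+|h|)^2}\le\frac{C\sup_JS}{p^2Z_0}.
\end{equation}

The number of these cells with $|J|<Z_0$ is at most $C\min(Z_0,\sqrt\nu)$. This is at most $CpZ_0$, as one sees by treating $p\ge1/2$ and $p<1/2$ separately. By \eqref{cell} and \eqref{Sbound}, their total contribution is at most $C/p$.

Suppose that $|J|\ge Z_0$. By \eqref{hprime}, $h'\le C$ on the subinterval of $J$ where $|h|\le Z_0$, so this subinterval has length at least $cZ_0$. Hence $\int_JP\ge c\inf_JS/(p^2Z_0)$. With \eqref{cell} and the derivative bound in \eqref{Sbound}, this gives
\[
\int_Jh'P\,d\xi\le C\int_JP\,d\xi+\frac{C|J|}{p^2Z_0\nu}.
\]
We sum over $J$, using $\int P\le\pi k$, $\sum|J|\le2B\nu$ and $pZ_0\ge1/k$. The claim follows.

\step{8} We claim that $\int_{|\xi|\ge\nu}h'P\le C/p$. Let $|\xi|\ge\nu$, $\xi\notin\{\omega_n\}$ and $N=N(\xi)$. Let $\zeta$ be the zero of $h$ in the cell containing $\xi$, and now put $\lambda=\nu+i\zeta$. By \eqref{series} and \eqref{hprime}, $\|\Phi(\lambda)\|\le\|\Phi(i\zeta)\|\le C$. So $|H(\lambda)|=|H(\lambda)-H(i\zeta)|\le C\nu$ by \eqref{ident}, and $|H(\lambda)|\le CN$ by \eqref{trace}. Thus
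\[
|\beta(\lambda)|\le C\min(\nu,N),\qquad|\lambda-i\xi|\le C\max(\nu,N).
\]
From \eqref{ident} and \eqref{point} we get
\[
|h(\xi)|\le|H(\lambda)|+|\lambda-i\xi|\,|g_\lambda\Phi(i\xi)|\le CN\Big(1+\sqrt{\nu Q(\Phi(i\xi))}\Big).
\]
By \eqref{hprime}, it follows that $h'(\xi)\le C(1+\nu Q(\Phi(i\xi)))$. On the other hand, \eqref{zhat} shows that
\[
Q(\Phi(i\xi))P(\xi)=\E Q(\hat z(i\xi)-X(i\xi))\le\E Q(\hat z(i\xi)).
\]
Plancherel's theorem and \eqref{Qid} now give
\[
\int_{|\xi|\ge\nu}h'P\,d\xi\le C\int_\R P\,d\xi+C\nu\,\E\int_0^\infty Q(z(t))dt\le\frac Cp .
\]
Steps 7 and 8, together with \eqref{fluct} and \eqref{meanest}, prove \eqref{main}.\hfill$\Box$

\begin{remark}
The characteristic equation $1+kH=0$ appears in \cite{Zhou}, but we do not use the Riesz basis theorem stated there. Its proof compares $A_k$ with $A_0$ and takes the roots of $\tan\tau=\tanh\tau$ to be asymptotic to $(n+1/2)\pi$ up to $O(1/n)$, whereas they are $(n+1/4)\pi+o(1)$. At high frequency the damped end behaves as a clamp and the undamped end as a hinge, which explains why switching between them is a strong perturbation. We have also included $\phi(1)=0$ in the state space, as is needed for $D(A_k)$ to be dense.
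\end{remark}

The second result concerns the mean square decay rate $\mu=\mu(k,p,\nu)$. This is the supremum of the numbers $\mu'$ for which $e^{2\mu't}\Theta(t)$ is bounded on $[0,\infty)$, with $\Theta$ as in \eqref{Theta}.

\begin{theorem}\label{T2}
Fix $k>0$, and let $\kappa$ and $\Lambda$ be given by \eqref{kappa} and \eqref{Lambda}. There are $c,C>0$ such that, for all $p\in(0,1)$, $\nu\ge1$, $z_0\in\cH$ and $t\ge0$,
\begin{equation}\label{rate}
\E\|z(t)\|^2\le2e^{-2c\kappa t}\|z_0\|^2,\qquad c\kappa\le\mu\le C\kappa .
\end{equation}
Moreover, $\mu/\kappa\to\Lambda$ as $(1-p)\sqrt\nu\to\infty$. In particular, for fixed $p\in(0,1)$,
\begin{equation}\label{asym}
\lim_{\nu\to\infty}\sqrt\nu\,\mu(k,p,\nu)=\sqrt2\,\Lambda\,\frac p{1-p}.
\end{equation}
\end{theorem}

\noindent{\bf Proof.} We bound $\mu$ from below and then from above.

\step{1} The energy does not increase, and the signal restarts at $T_1$ with its stationary law. Since $\nu\ge1$,
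\begin{equation}\label{restart}
\Theta_*(t+t')\le e^{-t'}+\Theta(t).
\end{equation}
We have $\kappa\le pk$, and hence $\Psi_\kappa\ge c\kappa$. So \eqref{main} and \eqref{const} give $t\Theta(t)\le C/\kappa$. By \eqref{restart}, $\Theta_*(C_1/\kappa)\le1/2$ for some $C_1=C_1(k)$. Submultiplicativity gives the first inequality in \eqref{rate}, and thus $\mu\ge c\kappa$.

Now fix $b>0$. Averaging over $[b/\kappa,(b+1)/\kappa]$ and using \eqref{main} and \eqref{const}, we obtain
\[
\Theta((b+1)/\kappa)^{1/2}\le e^{\pi/2-b\Psi_\kappa/\kappa}+C\sqrt{\kappa/p}.
\]
If $q\sqrt\nu\to\infty$, then $\kappa/p\to0$ and $\Psi_\kappa/\kappa\to\Lambda$. By \eqref{restart}, $\limsup\Theta_*((b+2)/\kappa)\le e^{\pi-2\Lambda b}$. Submultiplicativity gives
\[
\liminf\frac\mu\kappa\ge\frac{\Lambda b-\pi/2}{b+2}.
\]
Letting $b\to\infty$, we conclude that $\liminf\mu/\kappa\ge\Lambda$.

\step{2} Take $z_0=\Phi(0)$. By \eqref{ident} and \eqref{mean},
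\[
a(s)=\frac{H(s)}{s(Z(s)+H(s))}.
\]
The right side is meromorphic in $\mathbb C$, and the left side is analytic for $\re s>-\mu$ by \eqref{energy}. Therefore $\mu\le-\re s_*$ whenever $Z(s_*)=-H(s_*)$ is finite and nonzero.

On the disc $|s-i\omega_1|\le1/2$ we have $H(s)=\Lambda/(s-i\omega_1)+H_1(s)$, with $H_1$ analytic and bounded. On this disc, \eqref{far} and \eqref{sector} give $|Z|\asymp Z_0$ and $|Z-Z_0|\le Cq/p\le CZ_0/\sqrt\nu$. If $\kappa$ is smaller than a suitable constant $\kappa_0$, Rouch\'e's theorem provides a point $s_*$ in the disc with
\[
s_*-i\omega_1=-\frac\Lambda{Z(s_*)+H_1(s_*)}.
\]
Then $Z(s_*)=-H(s_*)\ne0$, so $\mu\le C\kappa$. If $q\sqrt\nu\to\infty$, the right side is $-\Lambda\kappa(1+o(1))$, so $\limsup\mu/\kappa\le\Lambda$.

Finally, let $\kappa\ge\kappa_0$. On the real axis $H$ is real, odd and positive on $(0,\infty)$. So \eqref{far} gives $Z(-\eta)\le CZ_0$ for all $\eta\ge0$. The continuous function $Z(-\eta)-H(\eta)$ is positive at $\eta=0$, and by \eqref{far} it vanishes at some $0<\eta\le C(1+Z_0^2)$. Taking $s_*=-\eta$, we get $\mu\le C(1+\kappa_0^{-2})\le C'\kappa$.\hfill$\Box$

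\begin{remark}
The on and off intervals have mean lengths $t_{\rm on}=1/(q\nu)$ and $t_{\rm off}=1/(p\nu)$, so $t_{\rm off}/t_{\rm on}^2=q^2\nu/p$. Fix $k$ and consider any family of these signals with $p\ge1/2$ and $\nu\ge1$. By \eqref{rate}, the decay rates stay away from zero if and only if $t_{\rm off}=O(t_{\rm on}^2)$. The condition $t_{\rm off}/t_{\rm on}\to0$ is not sufficient.
\end{remark}

The last result answers the first part of the Problem in the negative.

\begin{theorem}\label{T3}
Let $k>0$ and $\varepsilon>0$. There is a deterministic switching signal $\sigma$, equal to $1$ outside a locally finite union of disjoint intervals $I_j$ with
\[
\sum_j|I_j|<\varepsilon,\qquad\sum_j|I_j|^\alpha<\infty\quad\text{for every }\alpha>1/2,
\]
such that the solution of \eqref{beam} satisfies $\lim_{t\to\infty}\|z(t)\|>0$ for every nonzero $z_0\in\cH$.
\end{theorem}

\noindent{\bf Proof.} We concatenate sample paths of the random signal.

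\step{1} We claim that $e^{TA_k}$ is injective for every $T>0$. If $e^{TA_k}f=0$, then $v_f$ is supported in $[0,T]$. So $\hat v_f$ is entire, of exponential type, and bounded for $\re s\ge0$. The identity $\beta(s)\hat v_f(s)=-g_sf$ extends meromorphically to $\mathbb C$. As $\eta\to+\infty$, we have $\|g_{-\eta}\|\to0$ by \eqref{series} and $\beta(-\eta)\to-\infty$ by \eqref{far}, so $\hat v_f(-\eta)\to0$. The Phragm\'en-Lindel\"of principle in the two left quadrants and Liouville's theorem give $v_f=0$. Then $f=0$ by \eqref{energy}.

\step{2} Let $F\subset\cH$ be finite, $\delta>0$ and $\alpha>1/2$. We claim that there is a switching signal on $[0,1)$ whose off intervals $I$ and evolution operator $W:z(0)\mapsto z(1)$ satisfy
\begin{equation}\label{block}
\sum_I|I|^\alpha+\sum_{f\in F}(\|f\|^2-\|Wf\|^2)<\delta .
\end{equation}
Use the random signal with $q=\nu^{-1/2}\log\nu$, and let $\nu\to\infty$. Then $p\to1$ and $\kappa\to0$. The expected number of off intervals beginning in $[0,1)$ is $q+pq\nu$. Given the past, each has exponential length with mean $1/(p\nu)$ before truncation at time $1$. Thus
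\[
\E\sum_I|I|^\alpha\le(q+pq\nu)\Gamma(1+\alpha)(p\nu)^{-\alpha}\longrightarrow0 .
\]
Averaging over $[1,T+1]$ and using \eqref{main} and the monotonicity of the energy, we get
\[
(\E\|Wf\|^2)^{1/2}\ge\|e^{(T+1)A_\kappa}f\|-C(pT)^{-1/2}\|f\|.
\]
By \eqref{solve} and the Trotter-Kato theorem, $e^{tA_\kappa}$ converges strongly to the unitary operator $e^{tA_0}$ as $\kappa\to0$. Letting $\nu\to\infty$ and then $T\to\infty$ shows that $\E\|Wf\|^2\to\|f\|^2$. So the expectation of the left side of \eqref{block} tends to zero, and some sample path satisfies \eqref{block}.

\step{3} Let $(f_n)_{n\ge1}$ be dense in the unit sphere of $\cH$. We choose successively the signal on $[m-1,m)$, with evolution operator $W_m$, and a vector $y_m$. Write $W_{m,n}=W_m\cdots W_{n+1}$, with $W_{n,n}$ the identity. At stage $m\ge1$, apply Step 2 with
\[
F=\{W_{m-1,n}y_n:1\le n<m\},\qquad\alpha=\frac12+\frac1{2m},\qquad\delta=2^{-m}\min\Big(\varepsilon,\frac1{16}\Big).
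\]
By Step 1, $W_{m,0}$ is injective, so its adjoint has dense range. Choose $y_m$ with $\|W_{m,0}^*y_m-f_m\|\le1/4$. All the off intervals have length at most $1$, so \eqref{block} gives both summability properties. It also gives
\begin{equation}\label{loss}
\|y_n\|^2-\|W_{m,n}y_n\|^2\le1/16,\qquad m\ge n .
\end{equation}

Let $\|z_0\|=1$, and choose $n$ with $\|z_0-f_n\|\le1/4$. Then
\[
|\langle z(n),y_n\rangle|=|\langle z_0,W_{n,0}^*y_n\rangle|\ge1/2 .
\]
The form $\langle\cdot,\cdot\rangle-\langle W_{m,n}\cdot,W_{m,n}\cdot\rangle$ is nonnegative. The Cauchy-Schwarz inequality for this form and \eqref{loss} yield
\[
|\langle z(n),y_n\rangle-\langle z(m),W_{m,n}y_n\rangle|\le1/4 .
\]
Hence $\|z(m)\|\ge1/(4\|y_n\|)$ for all $m\ge n$. Since $\|z(t)\|$ is nonincreasing, the theorem follows.\hfill$\Box$

\begin{remark}
The square root threshold in Theorem \ref{T2} is sharp for the Markov signals considered here. We do not claim that the exponent $1/2$ in Theorem \ref{T3} is optimal among deterministic signals, and our proofs do not cover periodic switching.
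\end{remark}

\end{document}
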